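\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{harvard}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\cov}{\operatorname{cov}}

\newtheorem{theorem}{Theorem}[section]

\numberwithin{equation}{section}

\begin{document}

\title{The Diagonal of the Bivariate Normal Copula:\\ A Short Proof of Meyer's Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Meyer's theorem on the diagonal $C(u,u;\varrho)$ of the bivariate normal copula, for $0\leq u\leq 1/2$ and $0\leq\varrho\leq 1$. It covers the lower bound, the upper bound, the optimality of both constants, and the maximum error of the upper bound. Everything is read off from the normal probability of a plane sector, written once in polar and once in Cartesian coordinates.
\end{abstract}

\section{Introduction}

The probability that two correlated standard normal variables both fall below a common threshold is usually computed numerically. If the correlation $\varrho$ is nonnegative and the threshold is at most zero, however, it equals a product of two univariate probabilities up to a factor between $1+\frac{2}{\pi}\arcsin(\varrho)$ and $1+\varrho$. Neither constant can be improved. This is Theorem 5.2 of \citeasnoun{Meyer}, the principal theorem of that paper. It is used in the algorithm of \citeasnoun{MeyerAlg} for the bivariate normal distribution function.

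The original proof varies the threshold and relies on published monotonicity theorems for Mills' ratio. In this note we vary an angle instead. Both the joint probability and the product can be expressed by the probability $S(\theta)$ of a sector with opening angle $\theta$. The lower bound then says that $S(\theta)/\theta$ is nondecreasing, and the upper bound says that $S(\theta)/\tan\theta$ is nonincreasing. Each fact is visible in the integrand after one change of variables.

Section \ref{sec_def} fixes notation, Section \ref{sec_formulas} lists the four formulas we need, and Section \ref{sec_bounds} states the bounds and discusses earlier work on them. The proofs are in the appendix. They use none of the cited results.

\section{Definitions and boundary cases}
\label{sec_def}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Let $Z_1$, $Z_2$ be jointly normal with means zero, variances one and correlation $\varrho\in[0,1]$. The diagonal of their copula is
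\[
C(u,u;\varrho) := \PP\left(Z_1\leq\Phi^{-1}(u),\; Z_2\leq\Phi^{-1}(u)\right).
\]
It will be compared with $u\cdot g(u;\varrho)$, where
\begin{equation}
g(u;\varrho) := \Phi\left(\lambda\cdot\Phi^{-1}(u)\right),
\qquad
\lambda := \sqrt{\frac{1-\varrho}{1+\varrho}}.
\label{eq_g}
\end{equation}
At $u=0$ the product $u\cdot g(u;\varrho)$ is understood to be zero, and $C(0,0;\varrho)=0$. For $0<u<1$ the extreme correlations give
\begin{equation}
C(u,u;0)=u^2,\quad g(u;0)=u,
\qquad
C(u,u;1)=u,\quad g(u;1)=\tfrac{1}{2}.
\label{eq_boundary}
\end{equation}

\section{Formulas}
\label{sec_formulas}

Let $X$, $Y$ be independent and standard normal. For $t\geq 0$ and $0<\theta<\pi/2$ put
\begin{equation}
S_t(\theta) := \PP\left(0\leq Y\leq (X-t)\tan\theta\right)
= \int_0^{\infty}\!\int_0^{x\tan\theta} \varphi(t+x)\,\varphi(y)\;dy\;dx.
\label{eq_S}
\end{equation}
This is the probability of the sector with apex $(t,0)$ between the directions $0$ and $\theta$. Substituting $(x,y)=(r\cos(s\theta),r\sin(s\theta))$, with Jacobian $r\theta$, gives
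\begin{equation}
\frac{S_t(\theta)}{\theta}
= \frac{1}{2\pi}\int_0^1\!\int_0^{\infty}
r\exp\left(-\frac{t^2+r^2}{2}-tr\cos(s\theta)\right)\;dr\;ds.
\label{eq_polar}
\end{equation}
Substituting $y=s\tan\theta$ instead gives
\begin{equation}
\frac{S_t(\theta)}{\tan\theta}
= \int_0^{\infty}\!\int_0^x \varphi(t+x)\,\varphi(s\tan\theta)\;ds\;dx.
\label{eq_cartesian}
\end{equation}

To connect sectors with the copula, let $0\leq\varrho<1$ and $0<u\leq 1/2$, and set
\begin{equation}
\alpha := \frac{1}{2}\arccos(\varrho),
\qquad
\beta := \frac{\pi}{2}-\alpha,
\qquad
t := -\frac{\Phi^{-1}(u)}{\cos\alpha}\geq 0.
\label{eq_param}
\end{equation}
Then $0<\alpha\leq\beta<\pi/2$, and
\begin{equation}
\tan\alpha=\lambda,
\qquad
\tan\beta=\frac{1}{\lambda},
\qquad
\frac{4\beta}{\pi}=1+\frac{2}{\pi}\arcsin(\varrho).
\label{eq_angles}
\end{equation}
With these parameters,
\begin{align}
C(u,u;\varrho) & = 2\,S_t(\beta),\label{eq_C}\\
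u\cdot g(u;\varrho) & = S_t(\alpha)+S_t(\beta).\label{eq_ug}
\end{align}
Both identities are verified in Section \ref{proof_sectors} by intersecting half-planes.

The reduction to sectors is classical. \citeasnoun{Ruben} based his treatment of the bivariate normal integral on sectors of the type (\ref{eq_S}), and polar coordinates underlie the methods of \citeasnoun{Divgi} and \citeasnoun{Craig}. Nor are (\ref{eq_C}) and (\ref{eq_ug}) new. They are geometric forms of identities for the $T$-function of \citeasnoun{Owen}, cf. also \citeasnoun{SteckOwen}, and they correspond to Equations (3.15) and (3.27) of \citeasnoun{Meyer}. Our contribution is to derive the optimal bounds from them by means of (\ref{eq_polar}) and (\ref{eq_cartesian}).

\section{Bounds}
\label{sec_bounds}

The following statements are Theorems 5.1 and 5.2 of \citeasnoun{Meyer}. The first has constants that do not depend on the correlation.

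\begin{theorem}
\label{thm_coarse}
For $0\leq\varrho\leq 1$ and $0\leq u\leq 1/2$,
\begin{equation}
u\cdot g(u;\varrho)\leq C(u,u;\varrho)\leq 2u\cdot g(u;\varrho).
\label{eq_coarse}
\end{equation}
Equality holds on the left if $\varrho=0$, on the right if $\varrho=1$, and on both sides if $u=0$. Each bound has maximum error $1/4$, attained at $(u,\varrho)=(1/2,1)$ for the lower and at $(u,\varrho)=(1/2,0)$ for the upper bound.
\end{theorem}

The second is the main result.

\begin{theorem}
\label{thm_main}
For $0\leq\varrho\leq 1$ and $0\leq u\leq 1/2$,
\begin{align}
C(u,u;\varrho) & \geq u\cdot g(u;\varrho)\cdot\left(1+\frac{2}{\pi}\arcsin(\varrho)\right),\label{eq_lower}\\
C(u,u;\varrho) & \leq u\cdot g(u;\varrho)\cdot(1+\varrho).\label{eq_upper}
\end{align}
Moreover:
\begin{itemize}
\item[(a)] Both are equalities if $\varrho\in\{0,1\}$ or $u=0$, and (\ref{eq_lower}) is an equality if $u=1/2$.
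\item[(b)] For each $\varrho$, the last factor in (\ref{eq_lower}) is the largest, and the last factor in (\ref{eq_upper}) the smallest, for which the inequality holds for all $u\in[0,1/2]$.
\item[(c)] Over the stated range, the error of (\ref{eq_upper}) is greatest at $u=1/2$ and $\varrho=\varrho_*:=\sqrt{1-4/\pi^2}\approx 0.7712$, where it equals
\[
\frac{1}{4}\left(\varrho_*-\frac{2}{\pi}\arcsin(\varrho_*)\right)\approx 0.05263.
\]
\end{itemize}
\end{theorem}

Theorem \ref{thm_main} is proved in Section \ref{proof_main}, and Theorem \ref{thm_coarse} in Section \ref{proof_coarse}.

\citeasnoun{Meyer} attributes (\ref{eq_upper}) and the lower bound in (\ref{eq_coarse}), without their maximum errors, to \citeasnoun{Willink}; I rely on this account of Willink's paper. The only earlier proof of the whole of Theorem \ref{thm_main} known to me is in Section A.2 of \citeasnoun{Meyer}. It compares the $u$-derivatives of $C(u,u;\varrho)$ and $a\cdot u\cdot g(u;\varrho)$, distinguishing three ranges of the constant $a$. Its central step is that $u\,g'/g$ increases in $u$. This is deduced from the theorem of \citeasnoun{Baricz} that $xR'(x)/R(x)$ decreases on $(0,\infty)$, where $R=(1-\Phi)/\varphi$ is Mills' ratio. Properties of $xR(x)$ from \citeasnoun{Pinelis} are used as well.

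The proof below needs no Mills' ratio, no derivative in $u$ and no case distinction for $a$. It also explains the two constants. By (\ref{eq_C}) and (\ref{eq_ug}), for $0\leq\varrho<1$ and $0<u\leq 1/2$,
\begin{equation}
\frac{C(u,u;\varrho)}{u\cdot g(u;\varrho)}
= \frac{2}{1+S_t(\alpha)/S_t(\beta)}.
\label{eq_ratio}
\end{equation}
When the apex is at the origin, the two sector probabilities are in the ratio of the angles, which gives the lower constant. As the apex moves to infinity, their ratio tends to that of the tangents, which gives the upper constant.

\begin{appendix}
\section{Proofs}

\subsection{Proof of (\ref{eq_C}) and (\ref{eq_ug})}
\label{proof_sectors}

The variables
\begin{align*}
Z_1 & := X\cos\alpha-Y\sin\alpha,\\
Z_2 & := X\cos\alpha+Y\sin\alpha,\\
Z_3 & := X\sin\alpha+Y\cos\alpha
\end{align*}
are jointly normal with means zero and variances one. We have $\cov(Z_1,Z_2)=\cos(2\alpha)=\varrho$ and $\cov(Z_1,Z_3)=0$, so $Z_1$ and $Z_3$ are independent. Consider three half-planes whose boundaries pass through $(t,0)$:
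\begin{align*}
H_1 & := \{Z_1\geq t\cos\alpha\} = \{Y\leq (X-t)\tan\beta\},\\
H_2 & := \{Z_2\geq t\cos\alpha\} = \{-Y\leq (X-t)\tan\beta\},\\
H_3 & := \{Z_3\geq t\sin\alpha\} = \{-Y\leq (X-t)\tan\alpha\}.
\end{align*}
Since $t\cos\alpha=-\Phi^{-1}(u)$ and $t\sin\alpha=-\lambda\Phi^{-1}(u)$, changing the signs of all $Z_i$ shows that
\[
\PP(H_1\cap H_2)=C(u,u;\varrho),
\qquad
\PP(H_1\cap H_3)=u\cdot g(u;\varrho).
\]
The line $Y=0$ cuts $H_1\cap H_2$ into two sectors of angle $\beta$, and it cuts $H_1\cap H_3$ into sectors of angles $\beta$ and $\alpha$. Up to the symmetry $Y\mapsto -Y$, all four are of the form (\ref{eq_S}). This proves both identities.

\subsection{Proof of Theorem \ref{thm_main}}
\label{proof_main}

For $u=0$ or $\varrho\in\{0,1\}$ both bounds are equalities by Section \ref{sec_def}, which also settles (b) for these $\varrho$. So let $0<u\leq 1/2$ and $0<\varrho<1$, and take $\alpha$, $\beta$, $t$ from (\ref{eq_param}).

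\medskip\noindent
\emph{The lower bound and its optimality.}
The integrand in (\ref{eq_polar}) is nondecreasing in $\theta$, because $t\geq 0$ and the cosine decreases on $[0,\pi/2]$. Hence $S_t(\alpha)/\alpha\leq S_t(\beta)/\beta$, and
\[
u\cdot g(u;\varrho) = S_t(\alpha)+S_t(\beta)
\leq \frac{\alpha+\beta}{\beta}\,S_t(\beta)
= \frac{\pi}{4\beta}\,C(u,u;\varrho).
\]
By (\ref{eq_angles}) this is (\ref{eq_lower}). If $u=1/2$ then $t=0$, the integrand does not depend on $\theta$, and equality holds. This completes (a) and shows that the lower constant is optimal.

\medskip\noindent
\emph{The upper bound and its maximum error.}
We have $(1+\varrho)\tan\alpha=(1-\varrho)\tan\beta=\sqrt{1-\varrho^2}$. Therefore (\ref{eq_C}), (\ref{eq_ug}) and (\ref{eq_cartesian}) give
\begin{align*}
& (1+\varrho)\,u\cdot g(u;\varrho)-C(u,u;\varrho)
= (1+\varrho)\,S_t(\alpha)-(1-\varrho)\,S_t(\beta)\\
& \qquad = \sqrt{1-\varrho^2}\int_0^{\infty}\!\int_0^x
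\varphi(t+x)\left[\varphi(\lambda s)-\varphi(s/\lambda)\right]\;ds\;dx.
\end{align*}
The bracket is nonnegative since $\lambda\leq 1$, which proves (\ref{eq_upper}). Since $\varphi(t+x)\leq\varphi(x)$, the error for fixed $\varrho$ is greatest at $t=0$, i.e., at $u=1/2$. There $u\cdot g(u;\varrho)=1/4$ and (\ref{eq_lower}) is an equality, so the error is
\[
\frac{1}{4}\left(\varrho-\frac{2}{\pi}\arcsin(\varrho)\right).
\]
This function is concave on $[0,1]$, and its derivative vanishes where $\sqrt{1-\varrho^2}=2/\pi$. This proves (c).

\medskip\noindent
\emph{Optimality of the upper bound.}
Fix $\varrho$ and let $u\to 0^+$, so that $t\to\infty$. Replacing $(x,s)$ by $(x/t,s/t)$ in (\ref{eq_cartesian}) gives
\[
\frac{t^2}{\varphi(t)}\cdot\frac{S_t(\theta)}{\tan\theta}
= \int_0^{\infty}\!\int_0^x e^{-x-x^2/(2t^2)}\,
\varphi\left(\frac{s\tan\theta}{t}\right)\;ds\;dx
\;\longrightarrow\;\varphi(0)
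\]
by monotone convergence, as the integrand increases to $\varphi(0)e^{-x}$. The limit is the same for every $\theta$, so $S_t(\alpha)/S_t(\beta)\to\tan\alpha/\tan\beta=\lambda^2$. The ratio (\ref{eq_ratio}) thus tends to $2/(1+\lambda^2)=1+\varrho$. This completes (b) and the proof.

\subsection{Proof of Theorem \ref{thm_coarse}}
\label{proof_coarse}

For $u=0$ both errors vanish. By (\ref{eq_boundary}), the errors of the lower and the upper bound are $0$ and $u^2$ if $\varrho=0$, and they are $u/2$ and $0$ if $\varrho=1$. This gives the stated cases of equality and of error $1/4$.

In the remaining cases, (\ref{eq_C}) and (\ref{eq_ug}) show that the errors are $S_t(\beta)-S_t(\alpha)$ and $2S_t(\alpha)$. By (\ref{eq_S}) both are nonnegative and greatest at $t=0$. As $S_0(\theta)=\theta/(2\pi)$, they are at most $(\beta-\alpha)/(2\pi)\leq 1/4$ and $\alpha/\pi\leq 1/4$, respectively.

\end{appendix}

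\begin{thebibliography}{xx}

\harvarditem{Baricz}{2008}{Baricz}
Baricz, \'A. (2008), Mills' ratio: Monotonicity patterns and functional inequalities, \emph{Journal of Mathematical Analysis and Applications} 340(2), pp.~1362--1370.

\harvarditem{Craig}{1991}{Craig}
Craig, J.W. (1991), A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations, \emph{IEEE MILCOM '91 Conference Record}, pp.~571--575.

\harvarditem{Divgi}{1979}{Divgi}
Divgi, D.R. (1979), Calculation of univariate and bivariate normal probability functions, \emph{Annals of Statistics} 7(4), pp.~903--910.

\harvarditem{Meyer}{2009}{Meyer}
Meyer, C. (2009), The bivariate normal copula, arXiv:0912.2816.

\harvarditem{Meyer}{2013}{MeyerAlg}
Meyer, C. (2013), Recursive numerical evaluation of the cumulative bivariate normal distribution, \emph{Journal of Statistical Software} 52(10); arXiv:1004.3616.

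\harvarditem{Owen}{1956}{Owen}
Owen, D.B. (1956), Tables for computing bivariate normal probabilities, \emph{Annals of Mathematical Statistics} 27, pp.~1075--1090.

\harvarditem{Pinelis}{2002}{Pinelis}
Pinelis, I. (2002), Monotonicity properties of the relative error of a Pad\'e approximation for Mills' ratio, \emph{Journal of Inequalities in Pure and Applied Mathematics} 3(2).

\harvarditem{Ruben}{1961}{Ruben}
Ruben, H. (1961), Probability content of regions under spherical normal distributions, III: The bivariate normal integral, \emph{Annals of Mathematical Statistics} 32(1), pp.~171--186.

\harvarditem{Steck \& Owen}{1962}{SteckOwen}
Steck, G.P., Owen, D.B. (1962), A note on the equicorrelated multivariate normal distribution, \emph{Biometrika} 49, pp.~269--271.

\harvarditem{Willink}{2004}{Willink}
Willink, R. (2004), Bounds on the bivariate normal distribution function, \emph{Communications in Statistics -- Theory and Methods} 33(10), pp.~2281--2297.

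\end{thebibliography}

\end{document}
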